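# A Short Proof of a Corrected Higher-Order Strong Duality Theorem in Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mond-Weir strong duality theorem of Wang and Li for higher-order weakly generalized adjacent epiderivatives is reconsidered. Its assertion that a dual feasible solution exists is proved in full, from one separation and one inequality. Only weak minimality, cone-convexlikeness, the Slater condition and sign conditions on the directions are used. Its assertion of weak maximality is shown to be false when the dual base point is unrestricted. Weak maximality is proved over the given base point together with all base points at which the epigraph generates a convex cone and the epiderivative has nonempty domain. Examples show that neither restriction can be deleted.

## 1. Introduction

Higher-order duality for set-valued optimization is built on the tangent sets of Aubin and Frankowska [1]. Li, Teo and Yang used these sets to derive optimality conditions [2] and a Mond-Weir dual [3], and Li and Chen [4] studied the associated epiderivatives. Wang and Li [5] replaced the epigraph by the cone it generates and obtained the weakly generalized adjacent epiderivative. Their main result, [5, Theorem 4.7], asserts strong duality for cone-convexlike maps. One of its ingredients, [5, Proposition 3.14], was later corrected by Wang [6]. Wang and Yu [7] applied related epiderivatives to Henig efficiency, and Kong, Zhang and Yu [8] treated duality for nearly subconvexlike maps by means of limit sets.

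The proof in [5] separates the range of the epiderivative from a negative cone. To do so, it needs the convexity of an enlargement of that range, for which it refers to the method of [4]. It also needs a disjointness lemma, obtained from a long argument with sequences and interior tangent cones. Finally, it needs a domination property to carry the Slater point into the range.

We separate before differentiating, which removes all three steps. The image of the problem is convex by hypothesis, misses the negative cone by optimality, and already contains the Slater point. The resulting linear inequality passes to the epiderivative in one line. The separation itself is the classical multiplier argument; see Corley [9] for convex maps and Schrage [10, Lemma 4.1] for a version covering convexlike maps. We reproduce it in full.

What can be proved depends on whether the base point is a variable of the dual problem.

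* If the base point is fixed, the content of [5, Theorem 4.7] is the existence of dual feasible multipliers. Theorem 4.3 proves this at full strength, and with fewer hypotheses.
* If the base point varies freely, as in the last paragraph of the proof in [5], the maximality assertion is **false**, even for cone-convex maps. We therefore prove a corrected assertion. It covers every competing base point at which the epigraph generates a convex cone and the epiderivative has nonempty domain. For cone-convex maps, only points where the derivative constraint is vacuous are excluded.

In view of [6], we claim no priority for noticing that convexlikeness is insufficient for the argument of [5], or for convexity as a remedy.

Section 2 fixes notation, and Section 3 proves two properties of the epiderivative. Section 4 contains the Mond-Weir theorems and the counterexamples. Section 5 gives the Wolfe counterpart.

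## 2. Preliminaries and Notation

Let $X,Y,Z$ be real normed spaces. Let $C\subset Y$ and $D\subset Z$ be nontrivial pointed closed convex cones with nonempty interiors, and let $C^*,D^*$ be their positive dual cones. A nonzero element of $C^*$ is strictly positive on $\operatorname{int}C$, and likewise for $D$. We write $\operatorname{cone}M=\{ty: t\ge0,\ y\in M\}$, and $d(\cdot,M)$ for the distance to $M$.

The maps $F:E\to2^Y$ and $G:E\to 2^Z$ have nonempty values on a nonempty set $E\subset X$. Put
$$\operatorname{epi}F=\{(x,y):x\in E,\ y\in F(x)+C\}.$$
Notions defined for $F$ and $C$ are also applied to $(F,G)(x)=F(x)\times G(x)$ and the cone $Q=C\times D$.

**Definition 2.1.** For $M\subset Y$, let
$$\operatorname{WMin}_CM=\{y\in M: M\cap(y-\operatorname{int}C)=\emptyset\}.$$
The set $M$ has the *weak domination property* if $M\subset \operatorname{WMin}_CM+(\operatorname{int}C\cup\{0\})$.

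**Definition 2.2.** The map $F$ is *$C$-convexlike* if, for all $x_1,x_2\in E$ and $\lambda\in(0,1)$, some $x_3\in E$ satisfies
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subset F(x_3)+C.$$
It is *$C$-convex* if $E$ is convex and $x_3=\lambda x_1+(1-\lambda)x_2$ can always be chosen.

Directly from these definitions, $F(E)+C$ is convex in the first case, and $\operatorname{epi}F$ is convex in the second. The only external result used in our proofs is the separation theorem.

**Lemma 2.3** (see [11, Theorem 3.4(a)]). *Let $U,V$ be disjoint nonempty convex subsets of a real normed space, with $U$ open. Then some continuous linear functional $\ell$ satisfies $\ell(u)<\ell(v)$ for all $u\in U$ and $v\in V$.*

## 3. Higher-Order Epiderivatives and Linear Inequalities

Fix $m\ge1$, a point $p$ of the graph of $F$, and directions $a_1,\dots,a_{m-1}\in X\times Y$. Set
$$S=\operatorname{cone}(\operatorname{epi}F-p),\qquad b(h)=\sum_{i=1}^{m-1}h^{i-m}a_i\quad(h>0).$$

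**Definition 3.1** (see [5]). The *$m$th-order generalized adjacent set* of $\operatorname{epi}F$ for these data is
$$T=\Big\{\zeta\in X\times Y:\ \lim_{h\to0^+}d\big(\zeta+b(h),S\big)=0\Big\}.\tag{3.1}$$
The *$m$th-order weakly generalized adjacent epiderivative* $\Delta=d_w^{\flat(m)}F(p,a_1,\dots,a_{m-1})$ is given by
$$\Delta(x)=\operatorname{WMin}_C\{y:(x,y)\in T\}.\tag{3.2}$$

Formula (3.1) agrees with [5, (3.1)], because $S$ is a cone and hence $h^{-m}(S-\sum_i h^ia_i)=S-b(h)$.

In the next two propositions, $\ell\in C^*$ and $L(x,y)=\ell(y)$.

**Proposition 3.2.** *If $L\ge0$ on $S$ and $L(a_i)\le0$ for every $i$, then $L\ge0$ on $T$. In particular, $\ell\ge0$ on every $\Delta(x)$.*

*Proof.* For $\zeta\in T$, as $h\to0^+$,
$$L(\zeta)\ \ge\ L(\zeta+b(h))\ \ge\ -\|L\|\,d(\zeta+b(h),S)\ \longrightarrow\ 0.\qquad\square$$

The following converse is needed only to compare different base points. It places no condition on the directions.

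**Proposition 3.3.** *Suppose that $S$ is convex and $\Delta$ has nonempty domain. If $\ell\ge0$ on every $\Delta(x)$, then $L\ge0$ on $S$.*

*Proof.* The distance to the convex cone $S$ is convex and $1$-Lipschitz, and it does not increase when an element of $S$ is added to its argument. By (3.1), $T$ is therefore convex and closed, and
$$T+S\subset T.\tag{3.3}$$
Note also that $\{0\}\times C\subset S$. Fix $e\in\operatorname{int}C$ and a pair $(\bar x,\bar y)$ with $\bar y\in\Delta(\bar x)$.

Let $(x,y)\in T$. The set $I=\{t\ge0:(x,y-te)\in T\}$ is closed and contains $0$. If it were unbounded, then $T$ would contain
$$\lim_{t\to\infty,\ t\in I}\big[(1-t^{-1})(\bar x,\bar y)+t^{-1}(x,y-te)\big]=(\bar x,\bar y-e),$$
contrary to $\bar y\in\Delta(\bar x)$. So $I$ has a largest element $\tau$.

We claim that $y-\tau e\in\Delta(x)$. Otherwise $(x,y-\tau e-c)\in T$ for some $c\in\operatorname{int}C$. For small $\varepsilon>0$ we have $(0,c-\varepsilon e)\in S$, and (3.3) gives $\tau+\varepsilon\in I$, which is impossible.

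It follows that $\ell(y)\ge\ell(y-\tau e)\ge0$, so $L\ge0$ on $T$. For $s\in S$, (3.3) now gives $\ell(\bar y)+nL(s)\ge0$ for all $n\ge1$. Hence $L(s)\ge0$. $\square$

**Remark 3.4.** Moving along an interior direction to a weakly minimal point is the device behind the scalarization of Gerth and Weidner [12]. Convexity of higher-order adjacent sets appears in [2], and (3.3) has a familiar analogue for second-order tangent sets [13, Section 3.2].

## 4. Higher-Order Mond-Weir Duality

The primal problem is
$$(SP)\qquad \min F(x)\quad\text{subject to}\quad x\in K:=\{x\in E:G(x)\cap(-D)\ne\emptyset\}.$$
A pair $(x_0,y_0)$ is *feasible* if $x_0\in K$ and $y_0\in F(x_0)$. It is *weakly minimal* if, in addition, $y_0\in\operatorname{WMin}_CF(K)$.

Fix $(u_i,v_i,w_i)\in X\times Y\times Z$ for $1\le i<m$. A *base point* is a triple $p=(x,y,z)$ with $x\in E$, $y\in F(x)$ and $z\in G(x)\cap(-D)$. Let $S_p,T_p,\Delta_p$ be the objects of Section 3 for $(F,G)$ at $p$, with directions $a_i=(u_i,v_i,w_i+z)$. Let $\Omega_p$ be the domain of $\Delta_p$.

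The dual problem $(DSP)$ of [5] is to maximize $y$ subject to
$$\phi(\eta)+\psi(\theta)\ge0\quad\text{for all }\xi\in\Omega_p,\ (\eta,\theta)\in\Delta_p(\xi),\tag{4.1}$$
$$\phi\in C^*\setminus\{0\},\qquad\psi\in D^*,\tag{4.2}$$
$$\psi(z)\ge0.\tag{4.3}$$

**Definition 4.1.** Let $\mathcal B$ be a set of base points containing $p_0=(x_0,y_0,z_0)$. A feasible solution $(p_0,\phi,\psi)$ of $(DSP)$ is *weakly maximal over $\mathcal B$* if no feasible solution with base point $(x,y,z)\in\mathcal B$ has $y-y_0\in\operatorname{int}C$. We also put
$$\mathcal R=\{p:\ p\text{ is a base point},\ S_p\text{ is convex},\ \Omega_p\ne\emptyset\}.$$

**Theorem 4.2** (weak duality). *Let $p=(x,y,z)\in\mathcal R$, and let $\phi,\psi$ satisfy (4.1) and (4.2). Then every feasible pair $(\bar x,\bar y)$ of $(SP)$ satisfies*
$$\phi(\bar y)\ge\phi(y)+\psi(z).\tag{4.4}$$
*If (4.3) also holds, then $y-\bar y\notin\operatorname{int}C$.*

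*Proof.* Choose $\bar z\in G(\bar x)\cap(-D)$. Since $(\bar x,\bar y,\bar z)-p\in S_p$, Proposition 3.3 gives $\phi(\bar y-y)+\psi(\bar z-z)\ge0$. As $\psi(\bar z)\le0$, (4.4) follows. Under (4.3) we obtain $\phi(y-\bar y)\le0$, whereas $\phi>0$ on $\operatorname{int}C$. $\square$

**Theorem 4.3** (strong duality). *Let $p_0=(x_0,y_0,z_0)$ be a base point, and assume that*

1. *$v_i\in-C$ and $w_i\in-D$ for $1\le i<m$;*
2. *$(F,G)$ is $Q$-convexlike on $E$;*
3. *$(x_0,y_0)$ is weakly minimal for $(SP)$;*
4. *$G(x')\cap(-\operatorname{int}D)\ne\emptyset$ for some $x'\in E$.*

*Then there exist $\phi,\psi$ such that $(p_0,\phi,\psi)$ is feasible for $(DSP)$ and $\psi(z_0)=0$. This solution is weakly maximal over $\{p_0\}\cup\mathcal R$.*

*Proof.* By condition 2, the set
$$M=(F,G)(E)+Q-(y_0,0)$$
is convex. It misses $-\operatorname{int}Q$, since a common point would give $x\in K$ and $y\in F(x)$ with $y-y_0\in-\operatorname{int}C$, contrary to condition 3.

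Lemma 2.3 gives a nonzero functional $\ell(y,z)=\phi(y)+\psi(z)$ such that $-t\ell(q)<\ell(\mu)$ for all $t>0$, $q\in\operatorname{int}Q$ and $\mu\in M$. Letting $t\to\infty$ shows that $\ell\ge0$ on $\operatorname{int}Q$, hence on $Q$. Thus $\phi\in C^*$ and $\psi\in D^*$. Letting $t\to0$ shows that
$$\phi(y-y_0)+\psi(z)\ge0\qquad\text{for all }(x,y,z)\in\operatorname{epi}(F,G).\tag{4.5}$$
If $\phi=0$, then $\psi\ne0$, and condition 4 contradicts (4.5). So $\phi\neq0$. Evaluating (4.5) at $p_0$ gives $\psi(z_0)\ge0$, and $z_0\in-D$ then forces $\psi(z_0)=0$.

Consequently $L(x,y,z)=\phi(y)+\psi(z)$ is nonnegative on $\operatorname{epi}(F,G)-p_0$, and hence on $S_{p_0}$. By condition 1,
$$L(u_i,v_i,w_i+z_0)=\phi(v_i)+\psi(w_i)\le0.$$
Proposition 3.2 gives (4.1) at $p_0$, so $(p_0,\phi,\psi)$ is feasible.

Finally, Theorem 4.2 with $(\bar x,\bar y)=(x_0,y_0)$ shows that every feasible solution with base point $(x,y,z)\in\mathcal R$ has $y-y_0\notin\operatorname{int}C$. The same holds at $p_0$, because $0\notin\operatorname{int}C$. $\square$

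**Remark 4.4.** The hypotheses of [5, Theorem 4.7] are conditions 1–4 together with the following, none of which was used above:

* $E$ is convex;
* $(u_i,v_i,w_i+z_0)\in\operatorname{epi}(F,G)-p_0$ for $1\le i<m$;
* $0\in T_{p_0}$;
* for each $x\in E$, the set $\{(y,z):(x,y,z)\in T_{p_0}\}$ has the weak domination property.

If $0\in T_{p_0}$, then $\Omega_{p_0}\neq\emptyset$. Indeed, $L\ge0$ on $T_{p_0}$ and $\ell<0$ on $-\operatorname{int}Q$, so $0\in\Delta_{p_0}(0)$. Moreover, if $(F,G)$ is $Q$-convex, then every $S_p$ is convex. For cone-convex maps, the conclusion of [5, Theorem 4.7] therefore holds with a variable base point, provided that the dual is posed over the points where the epiderivative has nonempty domain.

We now show that neither condition defining $\mathcal R$ can be deleted, even under all the hypotheses of [5]. In the three examples below,
$$X=Y=Z=E=\mathbb R,\quad C=D=\mathbb R_+,\quad G\equiv\mathbb R,\quad p_0=(0,0,0),\quad v_i=w_i=0,$$
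and $F$ satisfies $0\in F(0)$ and $F(x)\subset\{0,1\}$ for all $x$. Conditions 1–4 then hold, with $x_3=0$ in Definition 2.2.

In each example, $(u_i,0,0)\in\operatorname{epi}(F,G)$ and $T_{p_0}$ is the half-space
$$\Pi=\mathbb R\times\mathbb R_+\times\mathbb R.$$
Its fibres $\mathbb R_+\times\mathbb R$ have weakly minimal set $\{0\}\times\mathbb R$ and have the weak domination property. Thus all the conditions of Remark 4.4 hold as well.

We exhibit a base point $p=(x,1,0)$ that is dual feasible with $\phi=1$ and $\psi=0$. Its value is $1>y_0$. Hence no choice of multipliers makes $p_0$ weakly maximal over a set containing $p$.

**Example 4.5** (convex cone, empty domain). Let $m\ge1$, $u_i=0$ and $F\equiv\{0,1\}$. Then $(F,G)$ is $Q$-convex and $S_{p_0}=T_{p_0}=\Pi$. At $p=(0,1,0)$ we have $S_p=T_p=\mathbb R^3$. Thus $\Omega_p=\emptyset$, and (4.1) holds vacuously.

**Example 4.6** (nonconvex cone, nonempty domain). Let $m\ge1$ and $u_i=0$. Let $F(0)=\{0,1\}$ and $F(x)=\{1\}$ for $x\ne0$. Then $T_{p_0}=\operatorname{cl}S_{p_0}=\Pi$. At $p=(0,1,0)$,
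$$S_p=T_p=\{(x,y,z):x=0\text{ or }y\ge0\}.$$
So $\Omega_p=\mathbb R\setminus\{0\}$ and $\Delta_p=\{0\}\times\mathbb R$ on this set. Hence (4.1) holds.

These two examples do not even move $x_0$. The next one shows that it is not enough to impose the direction and domination hypotheses at the competing point too.

**Example 4.7.** Let $m=2$ and $u_1=1$. Let $F(x)=\{0\}$ for $x<2$ and $F(x)=\{1\}$ for $x\ge2$. Here $b(h)=(1/h,0,0)$ and $S_{p_0}=T_{p_0}=\Pi$. At $p=(2,1,0)$,
$$S_p=\{(x,y,z):x<0\text{ or }y\ge0\}.$$
For fixed $(x,y,z)$ and small $h$, the Euclidean distance from $(x+1/h,y,z)$ to $S_p$ is $\max\{-y,0\}$. Therefore $T_p=\Pi$ and $\Delta_p\equiv\{0\}\times\mathbb R$, so (4.1) holds. Since $(1,0,0)\in\operatorname{epi}(F,G)-p$, the four additional conditions of Remark 4.4 hold at $p$ as well as at $p_0$.

**Theorem 4.8** (converse duality). *If $(p,\phi,\psi)$ is feasible for $(DSP)$ and $p=(x,y,z)\in\mathcal R$, then $(x,y)$ is weakly minimal for $(SP)$.*

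*Proof.* The pair $(x,y)$ is feasible, and Theorem 4.2 gives $y-\bar y\notin\operatorname{int}C$ for all $\bar y\in F(K)$. $\square$

## 5. Higher-Order Wolfe Duality

The Wolfe dual $(WDSP)$ of [5] maximizes $\phi(y)+\psi(z)$ subject to (4.1) and (4.2). On $\mathcal R$, its weak duality inequality is (4.4).

**Theorem 5.1** (strong duality). *Assume the hypotheses of Theorem 4.3, and let $y_0=0$. Then the solution $(p_0,\phi,\psi)$ given there is optimal for $(WDSP)$ among the feasible solutions with base point in $\{p_0\}\cup\mathcal R$.*

*Proof.* This solution is feasible and has value $0$. By (4.4) with $\bar y=y_0=0$, every feasible solution with base point in $\mathcal R$ has value at most $0$. A feasible solution $(p_0,\tilde\phi,\tilde\psi)$ has value $\tilde\psi(z_0)\le0$. $\square$

In Examples 4.5–4.7, the competing solution has Wolfe value $1$, while every solution based at $p_0$ has value $0$. A restriction on the base points is therefore needed in [5, Theorem 5.3] as well.

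## References

[1] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[2] S. J. Li, K. L. Teo, and X. Q. Yang, "Higher-order optimality conditions for set-valued optimization," *Journal of Optimization Theory and Applications*, vol. 137, no. 3, pp. 533–553, 2008.

[3] S. J. Li, K. L. Teo, and X. Q. Yang, "Higher-order Mond-Weir duality for set-valued optimization," *Journal of Computational and Applied Mathematics*, vol. 217, no. 2, pp. 339–349, 2008.

[4] S. J. Li and C. R. Chen, "Higher order optimality conditions for Henig efficient solutions in set-valued optimization," *Journal of Mathematical Analysis and Applications*, vol. 323, no. 2, pp. 1184–1200, 2006.

[5] Q. L. Wang and S. J. Li, "Higher-order weakly generalized adjacent epiderivatives and applications to duality of set-valued optimization," *Journal of Inequalities and Applications*, vol. 2009, Article ID 462637, 2009.

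[6] Q.-L. Wang, "Erratum for 'Higher-order weakly generalized adjacent epiderivatives and applications to duality of set-valued optimization'," *Journal of Inequalities and Applications*, vol. 2011, Article ID 817965, 2011.

[7] Q. Wang and G. Yu, "Higher-order weakly generalized epiderivatives and applications to optimality conditions," *Journal of Applied Mathematics*, vol. 2012, Article ID 691018, 2012.

[8] X. Kong, Y. Zhang, and G. Yu, "Optimality and duality in set-valued optimization utilizing limit sets," *Open Mathematics*, 2018, doi:10.1515/math-2018-0095.

[9] H. W. Corley, "Existence and Lagrangian duality for maximizations of set-valued functions," *Journal of Optimization Theory and Applications*, vol. 54, no. 3, pp. 489–501, 1987.

[10] C. Schrage, "Remarks on Lagrange multiplier rules in set valued optimization," arXiv:1612.00255, 2016.

[11] W. Rudin, *Functional Analysis*, 2nd edition, McGraw-Hill, New York, 1991.

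[12] C. Gerth and P. Weidner, "Nonconvex separation theorems and some applications in vector optimization," *Journal of Optimization Theory and Applications*, vol. 67, no. 2, pp. 297–320, 1990.

[13] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.
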